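\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\nr}{\mathrm{R}_{+}}
\newcommand{\ns}{\mathrm{Q}_{+}}
\newcommand{\anr}{\widetilde{\mathrm{R}}_{+}}
\newcommand{\ans}{\widetilde{\mathrm{Q}}_{+}}
\newcommand{\spec}{\mathbf{X}}
\newcommand{\res}{\leqslant_{+}}
\newcommand{\es}{\emptyset}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\title{On the Values of the Asymptotic Nonnegative Rank\\ and Subrank of Matrices}
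\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which numbers occur as the \emph{asymptotic nonnegative rank} and the \emph{asymptotic nonnegative subrank} of a matrix. Chee, Le and Ta identified these parameters with the maximum and the minimum over an asymptotic spectrum. Their counterparts for tensors satisfy strong countability and discreteness theorems. We show that nonnegative matrices behave in the opposite way. First, every rational number $x\ge 191$ is exactly the asymptotic nonnegative subrank of a finite $0/1$ matrix. The values of this parameter are therefore dense in a half-line, and every such rational is also the (non-logarithmic) Sperner capacity of a finite directed graph. Second, the set of values of the asymptotic nonnegative rank is exactly $\{0,1,2\}\cup[3,\infty)$, and $4\times4$ matrices of rank three already attain all of $[3,4]$.
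\end{abstract}

\section{Introduction}
\label{sec:introduction}

For nonnegative matrices $A$ and $A'$, write $A\res A'$ if $A=LA'R$ for some nonnegative matrices $L$ and $R$. The nonnegative rank $\nr(A)$ is the least $r$ with $A\res\id_r$, and the nonnegative subrank $\ns(A)$ is the largest $r$ with $\id_r\res A$. Their growth rates under the Kronecker product are
\[
\anr(A)=\lim_{n\to\infty}\nr(A^{\otimes n})^{1/n},\qquad
\ans(A)=\lim_{n\to\infty}\ns(A^{\otimes n})^{1/n}.
\]
Chee, Le and Ta~\cite{CLT} used Strassen's theory~\cite{Str} to express these rates as the maximum and the minimum of $\phi(A)$ over all points $\phi$ of an asymptotic spectrum. They exhibited two spectral points, the rank and the fractional cover number. They also computed both rates for triangular matrices with nonzero diagonal, where the answer is an integer.

For tensors, much is known about the set of all values of such rates, and~\cite[Section~2]{CLT} points to this line of work. One may hope to add a similar gap or discreteness theorem to the theory of nonnegative matrices. The results of~\cite{CLT} make this plausible: the subrank depends only on the support, and each of the two spectral points takes finitely many values on matrices of a given size. We show how far such a theorem can go. For $\anr$ there are no gaps above $3$, and for $\ans$ there are none above $191$.

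\subsection{Notations and Definitions}

All matrices are finite and real. We write $[n]=\{1,\dots,n\}$, and $\oplus$ and $\otimes$ denote the direct sum and the Kronecker product. A matrix obtained from $A$ by selecting rows and columns, in any order and possibly with repetitions, is $\res A$. The nonnegative rank is monotone under $\res$, subadditive under entrywise sums and submultiplicative under $\otimes$.

An \emph{induced matching} of $A$ is a set of positions in $\supp(A)$ such that $A_{i,j'}=A_{i',j}=0$ for any two distinct members $(i,j)$ and $(i',j')$. Logarithms are in base two and $h$ is the binary entropy function. We use the estimate $\sum_{j\le\delta n}\binom nj\le 2^{h(\delta)n}$, valid for $0\le\delta\le1/2$.

\subsection{Values of asymptotic parameters}

\paragraph{Tensors.}
The asymptotic subrank of tensors has explicit gaps among its smallest values~\cite{CGZ}. Over the complex numbers, the asymptotic rank and subrank take only countably many values~\cite{BDR}, and the values of the asymptotic rank form a well-ordered set~\cite{CHNVZ}. For tensors of order three with entries in a fixed finite set, such as $\{0,1\}$, the values of the asymptotic subrank have no accumulation point~\cite{BCLSZ}.

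\paragraph{Graphs.}
The Shannon capacity does have accumulation points. This follows from the work of Bohman and Holzman~\cite{BH}, and de Boer, Buys and Zuiddam~\cite{BBZ} construct many more convergent sequences. Those results concern independent sets in graphs and do not directly give values of $\ans$, since an induced matching may use any nonzero entries of a matrix and not only the diagonal ones.

\paragraph{Nonnegative matrices.}
For a joint distribution $\pi$, the number $\log\anr(\pi)$ is the exact R\'enyi common information of order zero~\cite{YT}. Vandaele, Gillis, Glineur and Tuyttens~\cite[Section~6.1]{VGGT} found a $4\times4$ matrix of rank three, arising from two nested squares, with $\nr(A)=4$ and $\nr(A\otimes A)\le12$. This places its asymptotic nonnegative rank in $[3,\sqrt{12}]$. The parameter $\ans$ coincides with the \emph{visible capacity} introduced in coding theory by Alrabiah and Guruswami~\cite{AG}, and it is a special case of the \emph{Sperner capacity} of directed graphs~\cite{GKV}; see Corollary~\ref{cor:sperner}. We do not know of an earlier proof that the values of $\anr$, or those of $\ans$, are dense in any interval.

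\subsection{Contribution}

We prove two results.
\begin{enumerate}[leftmargin=*]
\item For every rational number $x\ge191$ there is a $0/1$ matrix $A$ with
\[
\ans(A)=x
\]
(Theorem~\ref{thm:subrank}). The point is that the threshold does not depend on the denominator of $x$, so the values are dense in $[191,\infty)$. They cannot fill an interval, because there are only countably many supports. We have not optimized the constant, and we do not determine the values between $3$ and $191$.
\item The set of values of $\anr$ on nonnegative matrices is exactly
\[
\{0,1,2\}\cup[3,\infty)
\]
(Theorem~\ref{thm:rank}). The nested-squares matrices already attain every number in $[3,4]$. This also determines all possible values of the exact R\'enyi common information of order zero on finite alphabets.
\end{enumerate}

The first result uses the duality of~\cite{CLT} to compute a minimum over the spectrum without knowing the spectrum. Let $B$ be the $3\times3$ matrix with zeros on the diagonal and ones elsewhere. We construct a finite family of matrices in which, for each member $Y$, the product $Y\otimes B$ contains another member $Y'$ and an identity matrix $\id_c$ in block triangular position. Every spectral point then satisfies
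\[
\phi(B)\,\phi(Y)\ge\phi(Y')+c .
\]
When $\phi(B)=2$, iterating this inequality produces the binary expansion of a prescribed rational number. When $\phi(B)>2$, the loss is at most $64(\phi(B)-2)$, and adding $64$ copies of $B$ as direct summands makes up for it.

Several ingredients come from earlier work. Our upper bound is the fractional form~\cite{Bla,BC} of Haemers' rank bound~\cite{Hae}. The fact that the support of $B$ carries a matrix of rank two is what determines the Sperner capacity of the cyclic triangle~\cite{CFGLS}. Triangular submatrices of Kronecker products are used as rank certificates in~\cite{AG}. Our particular certificate is modelled on the submodularity argument for the five-cycle in index coding~\cite{BKL}.

\paragraph{Organization}
Section~\ref{sec:spectrum} recalls the duality theorem and settles the values below three. Section~\ref{sec:subrank} treats the asymptotic nonnegative subrank and Section~\ref{sec:rank} the asymptotic nonnegative rank. Two standard lemmas are proved in Appendix~\ref{app:lemmas}.

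\section{The asymptotic spectrum and the values below three}
\label{sec:spectrum}

A \emph{spectral point} is a map $\phi$ from nonnegative matrices to nonnegative reals that is additive under $\oplus$, multiplicative under $\otimes$, monotone under $\res$, and satisfies $\phi(\id_n)=n$. Let $\spec$ be the set of spectral points.

\begin{theorem}[{\cite[Sections 3.2 and 4.1]{CLT}}]
\label{thm:duality}
For every nonnegative matrix $A$,
\[
\anr(A)=\max_{\phi\in\spec}\phi(A),\qquad \ans(A)=\min_{\phi\in\spec}\phi(A),
\]
and $\ns(A)$ is the largest size of an induced matching of $A$. Moreover, $\rank\in\spec$.
\end{theorem}

Our lower bounds on $\ans$ rest on a block version of the lemma on triangular matrices in~\cite[Section~4.3]{CLT}.

\begin{lemma}
\label{lem:triangular}
Let $A$ be a nonnegative block matrix whose blocks above the diagonal are zero. Let $A_1,\dots,A_m$ be its diagonal blocks, which need not be square. Then $\phi(A)\ge\phi(A_1)+\dots+\phi(A_m)$ for all $\phi\in\spec$.
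\end{lemma}

For upper bounds we replace the entries of a matrix by square blocks, in which negative entries are allowed.

\begin{definition}
An \emph{$N$-realization} of a nonnegative matrix $A$ is a real matrix $\widehat A$ obtained by replacing each zero entry of $A$ with the $N\times N$ zero matrix and each nonzero entry with an invertible $N\times N$ matrix.
\end{definition}

\begin{lemma}
\label{lem:realization}
If $\widehat A$ is an $N$-realization of $A$, then $\ans(A)\le\rank(\widehat A)/N$.
\end{lemma}

These tools give the initial gaps of both parameters.

\begin{proposition}
\label{prop:gaps}
For every nonnegative matrix $A$, both $\anr(A)$ and $\ans(A)$ lie in $\{0,1,2\}\cup[3,\infty)$.
\end{proposition}

\begin{proof}
We have $\rank(A)\le\anr(A)\le\nr(A)$, and $\nr(A)=\rank(A)$ whenever $\rank(A)\le2$~\cite{CR}. This proves the claim for $\anr$.

For $\ans$, we may assume that $A\ne0$ and delete all zero rows and columns. If no entry is zero, then $\ans(A)=1$. Otherwise $A$ contains, after reordering, a $2\times2$ triangular submatrix with positive diagonal, so $\ans(A)\ge2$ by Lemma~\ref{lem:triangular}. Let $S_i=\{j:A_{i,j}=0\}$. We distinguish two cases.
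\begin{enumerate}[leftmargin=*]
\item Two sets $S_i$ and $S_{i'}$ meet and are different. Without loss of generality there are $j\in S_i\cap S_{i'}$ and $j'\in S_i\setminus S_{i'}$. Choose $i''$ and $j''$ with $A_{i'',j}>0$ and $A_{i,j''}>0$. The rows $i,i',i''$ and the columns $j'',j',j$ form a triangular matrix with positive diagonal. Hence $\ans(A)\ge3$.
\item Any two of the sets $S_i$ are equal or disjoint. Then there are reals $a_i,b_j$ such that $A_{i,j}=0$ if and only if $a_i=b_j$. The matrix $(b_j-a_i)_{i,j}$ is a $1$-realization of rank at most two. Hence $\ans(A)=2$.\qedhere
\end{enumerate}
\end{proof}

\section{Values of the asymptotic nonnegative subrank}
\label{sec:subrank}

\begin{theorem}
\label{thm:subrank}
For every rational number $x\ge191$, there is a $0/1$ matrix $A$ with $\ans(A)=x$.
\end{theorem}

We first construct a family of matrices $Y_\gamma$. Proposition~\ref{prop:upper} gives them realizations of small rank, and Proposition~\ref{prop:recursion} relates their values under an arbitrary spectral point. The theorem follows from these two statements.

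\subsection{The construction}
\label{subsec:construction}

Fix a positive integer $d$, which will be the denominator of $x$, and let
\[
\Gamma=\{\gamma\in\tfrac1d\ZZ:\ \tfrac52\le\gamma<\tfrac72\}.
\]
For $\gamma\in\Gamma$, let $\gamma'$ be the unique element of $\Gamma$ with $2\gamma-\gamma'\in\ZZ$.

Put $Z=[6d]^{\Gamma}$ and $N=|Z|/6$, which is an integer. Define the \emph{weight} of a finite set $U$ as $\mu(U)=|U|/N$, so that $\mu(Z)=6$. For $\gamma\in\Gamma$ let
\[
E_\gamma=\{z\in Z: z_\gamma\le d\gamma\},\qquad \overline{E_\gamma}=Z\setminus E_\gamma .
\]
These sets have weights $\gamma$ and $6-\gamma$, both at least $5/2$. Let $\mathcal E$ consist of $\es$, $Z$ and all the sets $E_\gamma$ and $\overline{E_\gamma}$.

Our ground set is $\Omega=[6]\times Z$, of weight $36$. It consists of six copies of $Z$, which we call \emph{cells}. We describe a subset of $\Omega$ by the $6$-tuple of its intersections with the cells. Let $\mathcal F$ be the family of all nonempty sets in $\mathcal E^6$ whose weight is an integer. The next lemma is the reason why our constant does not depend on $d$.

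\begin{lemma}
\label{lem:overlap}
If $U,W\in\mathcal F$ and $U\cap W\ne\es$, then $|U\cap W|\ge N$.
\end{lemma}

\begin{proof}
In some cell, $U$ and $W$ are given by two intersecting members of $\mathcal E$. If these are equal or one of them is $Z$, their intersection has weight at least $5/2$. Otherwise they depend on different coordinates of $Z$, and their intersection has weight at least $(5/2)^2/6=25/24$.
\end{proof}

Let $H$ be the $0/1$ matrix whose rows and columns are indexed by the pairs $(U,i)$ with $U\in\mathcal F$ and $i\in[\mu(U)]$, and whose entries are
\[
H_{(U,i),(W,j)}=
\begin{cases}
1&\text{if $U=W$ and $i=j$},\\
1&\text{if $U\ne W$ and $U\cap W\ne\es$},\\
0&\text{otherwise}.
\end{cases}
\]
Let $B$ be indexed by $\{0,1,2\}$, with $B_{a,b}=1$ for $a\ne b$ and $B_{a,a}=0$.

\begin{definition}
\label{def:Y}
For $T\subseteq\Omega$, let $Y(T)$ be the submatrix of $H\otimes B$ formed by
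\begin{itemize}
\item the rows $(U,i,a)$ such that $a=0$ or $U\subseteq T$, and
\item the columns $(W,j,b)$ such that $b=1$ or $W\subseteq T$.
\end{itemize}
For $\gamma\in\Gamma$, put $T_\gamma=(Z,Z,Z,Z,E_\gamma,\es)$ and $Y_\gamma=Y(T_\gamma)$.
\end{definition}

The family $\mathcal F$ is invariant under permutations of the cells. Permuting the cells of $T$ therefore changes $Y(T)$ only by a permutation of its rows and columns.

\subsection{Upper and lower bounds}

\begin{proposition}
\label{prop:upper}
For every $\gamma\in\Gamma$, the matrix $Y_\gamma$ has an $N$-realization of rank at most $(60+\gamma)N$.
\end{proposition}

\begin{proof}
For $U\in\mathcal F$, let $\Pi_U$ be the $|U|\times|\Omega|$ matrix that restricts a vector to the coordinates in $U$. Let $G_U$ be an invertible real matrix of order $|U|$, to be chosen below. Define a block matrix $\widehat H$ by
\[
\widehat H_{U,W}=G_U\,\Pi_U\Pi_W^{\top}\,G_W^{-1}\qquad(U,W\in\mathcal F).
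\]
Since $|U|=\mu(U)N$, we can divide $\widehat H_{U,W}$ further into $N\times N$ blocks $\widehat H_{(U,i),(W,j)}$.

If $U=W$, then $\widehat H_{U,W}$ is the identity matrix. If $U\cap W=\es$, it is zero. Suppose that $U\ne W$ and $U\cap W\ne\es$, and fix $i$ and $j$. The determinant of $\widehat H_{(U,i),(W,j)}$ is a rational function of the entries of $G_U$ and $G_W$. By Lemma~\ref{lem:overlap}, the matrix $\Pi_U\Pi_W^\top$ contains an $N\times N$ permutation submatrix. Suitable permutation matrices $G_U$ and $G_W$ move this submatrix to the block $(i,j)$, so the rational function is not identically zero. There are finitely many of these functions, so one choice of $(G_U)_{U\in\mathcal F}$ makes all of them nonzero. With this choice, $\widehat H$ is an $N$-realization of $H$.

Let $K$ be the matrix with $|\Omega|$ rows obtained by placing all the matrices $\Pi_W^\top G_W^{-1}$ side by side. The rows of $\widehat H$ belonging to $U$ are linear combinations of the rows of $K$ indexed by $U$. Thus $\rank(\widehat H)\le|\Omega|$, and the rows of $\widehat H$ belonging to the sets $U\subseteq T_\gamma$ together span a space of dimension at most $|T_\gamma|$.

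Now define an $N$-realization of $Y_\gamma$ by
\[
\widehat Y_{(U,i,a),(W,j,b)}=(b-a)\,\widehat H_{(U,i),(W,j)} .
\]
The matrix with blocks $b\,\widehat H_{(U,i),(W,j)}$ has rank at most $|\Omega|$. The matrix with blocks $a\,\widehat H_{(U,i),(W,j)}$ has rank at most $|T_\gamma|$, because $a\ne0$ forces $U\subseteq T_\gamma$. Hence
\[
\rank(\widehat Y)\le|\Omega|+|T_\gamma|=(36+24+\gamma)N.\qedhere
\]
\end{proof}

\begin{proposition}
\label{prop:recursion}
For every $\gamma\in\Gamma$ and every $\phi\in\spec$,
\[
\phi(B)\,\phi(Y_\gamma)\ge\phi(Y_{\gamma'})+60+2\gamma-\gamma'.
\]
\end{proposition}

\begin{proof}
We exhibit a block triangular submatrix of $Y_\gamma\otimes B$. A row of this product has the form $(U,i,a,a')$ and a column has the form $(W,j,b,b')$. The corresponding entry is
\[
H_{(U,i),(W,j)}\,B_{a,b}\,B_{a',b'} .
\]
It is zero in each of the following situations:
\[
\text{(F)}\ \ a=b,\qquad\qquad \text{(S)}\ \ a'=b',\qquad\qquad \text{(D)}\ \ U\cap W=\es.
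\]
The letters stand for first label, second label and disjointness.

Write $E=E_\gamma$ and $E'=E_{\gamma'}$. The following table defines eight sets $U_k\subseteq\Omega$, cell by cell. It also assigns to each of them a row label and a column label.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|cccccc|c|c|c}
k&\multicolumn{6}{c|}{U_k}&\mu(U_k)&(a_k,a'_k)&(b_k,b'_k)\\ \hline
1&\overline E&E&\es&\es&\es&\es&6&(1,2)&(0,1)\\
2&\es&\es&\overline{E'}&E'&\es&\es&6&(2,1)&(1,0)\\
3&\es&Z&\es&\es&\es&\es&6&(1,1)&(0,2)\\
4&\es&\es&Z&\es&\es&\es&6&(1,1)&(2,0)\\ \hline
5&Z&\es&\es&\es&\es&\es&6&(1,0)&(0,2)\\
6&\es&\es&\es&Z&\es&\es&6&(0,1)&(2,0)\\
7&\es&\overline E&Z&Z&E&\es&18&(1,0)&(0,1)\\
8&E&\es&\es&\overline{E'}&E&\es&6+2\gamma-\gamma'&(1,1)&(0,0)
\end{array}
\]
All eight weights are positive integers, so $U_k\in\mathcal F$. Their sum is $60+2\gamma-\gamma'$.

\emph{Eight identity blocks.} Let block $k$ consist of the rows $(U_k,i,a_k,a'_k)$ and the columns $(U_k,j,b_k,b'_k)$, for $i,j\in[\mu(U_k)]$. These are rows and columns of $Y_\gamma\otimes B$, since $U_k\subseteq T_\gamma$. As $a_k\ne b_k$ and $a'_k\ne b'_k$, block $k$ equals $\id_{\mu(U_k)}$. For $k<\ell$, the rows of block $k$ vanish on the columns of block $\ell$, for the reason listed here:
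\[
\begin{array}{c|ccccccc}
k\,\backslash\,\ell&2&3&4&5&6&7&8\\ \hline
1&\mathrm F&\mathrm S&\mathrm D&\mathrm S&\mathrm D&\mathrm D&\mathrm D\\
2&&\mathrm D&\mathrm F&\mathrm D&\mathrm F&\mathrm S&\mathrm D\\
3&&&\mathrm D&\mathrm D&\mathrm D&\mathrm S&\mathrm D\\
4&&&&\mathrm D&\mathrm D&\mathrm S&\mathrm D\\
5&&&&&\mathrm S&\mathrm D&\mathrm S\\
6&&&&&&\mathrm F&\mathrm F\\
7&&&&&&&\mathrm S
\end{array}
\]

\emph{A middle block.} Put $T'=(Z,Z,E',\es,Z,Z)$. Between blocks $4$ and $5$ we insert a block formed by
\begin{itemize}
\item the rows $(U,i,0,a')$ such that $a'=0$ or $U\subseteq T'$, and
\item the columns $(W,j,1,b')$ such that $b'=1$ or $W\subseteq T'$.
\end{itemize}
These belong to $Y_\gamma\otimes B$, because Definition~\ref{def:Y} places no restriction on rows with $a=0$ or on columns with $b=1$. Since $B_{0,1}=1$, the middle block equals $Y(T')$. The set $T'$ is obtained from $T_{\gamma'}$ by permuting cells, so this block is $Y_{\gamma'}$ up to the order of its rows and columns.

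It remains to check two sets of zeros.
\begin{enumerate}[leftmargin=*]
\item \emph{The rows of blocks $1$ to $4$ vanish on the middle columns.} For blocks $1$, $3$ and $4$, (F) applies. For block $2$, either $b'=1$ and (S) applies, or $W\subseteq T'$ and (D) applies, since $U_2\cap T'=\es$.
\item \emph{The middle rows vanish on the columns of blocks $5$ to $8$.} For blocks $5$, $7$ and $8$, (F) applies. For block $6$, either $a'=0$ and (S) applies, or $U\subseteq T'$ and (D) applies, since $U_6\cap T'=\es$.
\end{enumerate}
We have found a submatrix of $Y_\gamma\otimes B$ with nine diagonal blocks and zeros above them. The claim follows from Lemma~\ref{lem:triangular}.
\end{proof}

\subsection{Proof of the theorem and consequences}

\begin{proof}[Proof of Theorem~\ref{thm:subrank}]
Let $d$ be the denominator of $x$. As $x\ge191$, we can write $x=188+\gamma+m$ with $\gamma\in\Gamma$ and an integer $m\ge0$. Define the $0/1$ matrix
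\[
A=Y_\gamma\oplus\underbrace{B\oplus\dots\oplus B}_{64\text{ copies}}\oplus\,\id_m .
\]

\emph{Upper bound.} The matrix with blocks $(b-a)\id_N$ is an $N$-realization of $B$ of rank $2N$. With Proposition~\ref{prop:upper}, this gives an $N$-realization of $A$ of rank at most $(60+\gamma+128+m)N=xN$. So $\ans(A)\le x$ by Lemma~\ref{lem:realization}.

\emph{Lower bound.} Fix $\phi\in\spec$ and put $\beta=\phi(B)$. Since $\id_2\res B$, we have $\beta\ge2$. Let
\[
\Delta=\max_{\eta\in\Gamma}\bigl(60+\eta-\phi(Y_\eta)\bigr),
\]
and let $\eta$ attain the maximum. Proposition~\ref{prop:recursion}, applied to $\eta$, gives
\[
\beta\,(60+\eta-\Delta)\ \ge\ (60+\eta'-\Delta)+(60+2\eta-\eta')\ =\ 2(60+\eta)-\Delta .
\]
Rearranging, $(\beta-1)\Delta\le(\beta-2)(60+\eta)$. Since $\beta-1\ge1$ and $60+\eta<64$, it follows that $\Delta\le64(\beta-2)$. Therefore
\[
\phi(A)=\phi(Y_\gamma)+64\beta+m\ \ge\ 60+\gamma-64(\beta-2)+64\beta+m\ =\ x .
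\]
This holds for every spectral point, so $\ans(A)\ge x$ by Theorem~\ref{thm:duality}.
\end{proof}

The theorem can be read in two other settings. For a loopless directed graph $D$, let $M_n(D)$ be the largest size of a set of words in $V(D)^n$ in which every ordered pair of distinct words forms an arc in some coordinate. The non-logarithmic \emph{Sperner capacity} of $D$ is $\lim_n M_n(D)^{1/n}$~\cite{GKV}. For a matrix $A$, the visible rank $\mathrm{vrk}(A)$ is the largest order of a submatrix that can be reordered to be triangular with nonzero diagonal. The \emph{visible capacity} of its zero pattern is $\sup_n\mathrm{vrk}(A^{\otimes n})^{1/n}$~\cite{AG}.

\begin{corollary}
\label{cor:sperner}
Every rational number $x\ge191$ is the non-logarithmic Sperner capacity of a finite directed graph, and the visible capacity of a zero pattern.
\end{corollary}

\begin{proof}
Take $A$ from Theorem~\ref{thm:subrank}. Let $D$ have vertex set $\supp(A)$, with an arc from $(i,j)$ to $(i',j')$ when $A_{i,j'}=0$. The sets of words in the definition of $M_n(D)$ are exactly the induced matchings of $A^{\otimes n}$, which proves the first claim. For the second, Theorem~\ref{thm:duality} and Lemma~\ref{lem:triangular} give
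\[
\ns(A^{\otimes n})\le\mathrm{vrk}(A^{\otimes n})\le\ans(A^{\otimes n})=\ans(A)^n.\qedhere
\]
\end{proof}

\begin{remark}
If $x$ is not an integer, then neither is $x^n$ for any $n\ge1$. The value in Theorem~\ref{thm:subrank} is then attained by no finite Kronecker power. We leave open whether the values of $\ans$ are dense in all of $[3,\infty)$, and which irrational numbers occur.
\end{remark}

\section{Values of the asymptotic nonnegative rank}
\label{sec:rank}

For $t\in[-1,1]$, let $A_t$ be the $4\times4$ matrix with rows indexed by $x\in\{-1,1\}^2$, columns indexed by $y\in\{\pm(1,0),\pm(0,1)\}$, and entries
\[
(A_t)_{x,y}=1+t\langle x,y\rangle .
\]
For $t>0$, this is the slack matrix of the square $[-t,t]^2$ inside $[-1,1]^2$. It has rank three, since the functions $1,x_1,x_2$ are linearly independent and span its column space. These are the nested squares of~\cite[Section~6.1]{VGGT}.

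\begin{theorem}
\label{thm:rank}
The function $t\mapsto\anr(A_t)$ is continuous and nondecreasing on $(0,1]$, and its image is $[3,4]$. The set of values of $\anr$ on all nonnegative matrices is $\{0,1,2\}\cup[3,\infty)$.
\end{theorem}

Continuity requires two estimates, one inside the interval and one at $t=1$. Let $P$ be the permutation matrix of the map $x\mapsto-x$, so that $A_{-t}=PA_t$.

\subsection{Continuity inside the interval}

The matrix $A_t$ is a mixture of a nearby matrix $A_s$ and a small amount of $A_1$. Expanding the $n$th power gives $2^n$ terms, which is too many. We show that all terms with many factors $A_1$ can be absorbed, with no error, by using the term $A_s^{\otimes n}$.

\begin{proposition}
\label{prop:continuity}
Let $0<s<t<1$, and put
\[
\lambda=\frac{(t-s)(1+s)}{2s(1-t)},\qquad \delta=11\lambda .
\]
If $\delta<1/2$, then $\anr(A_t)\le2^{h(\delta)+2\delta}\,\anr(A_s)$.
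\end{proposition}

\begin{proof}
Consider the nonnegative matrices
\[
U=A_s,\qquad W=\frac{1-s}{1+s}\,A_{-s},\qquad V=\frac{2s}{1+s}\,A_1 .
\]
A direct calculation gives
\[
V=U-W,\qquad U+\lambda V=\frac{1-s}{1-t}\,A_t .
\]
Take $n$ large enough that $k=\lceil\delta n\rceil$ is at most $n/2$, and note that $k\ge1$. Let $\mathcal K$ be the convex cone generated by the $n$-fold Kronecker products of $U$, $V$ and $W$ that contain at most $k$ factors $V$. For $S\subseteq[n]$, let $V_S$ be the product with $V$ in the positions of $S$ and $U$ elsewhere. Define $W_S$ in the same way.

We first show that $(U+\lambda V)^{\otimes n}\in\mathcal K$. For any $R\subseteq[n]$, replace $U$ by $W$ in the positions of $R$, one at a time. This writes $U^{\otimes n}-W_R$ as a telescoping sum of products with exactly one factor $V$. Hence both $U^{\otimes n}-W_R$ and $U^{\otimes n}+W_R$ lie in $\mathcal K$. Expanding $V=U-W$, we obtain for every $S\subseteq[n]$
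\begin{equation}
\label{eq:absorb}
V_S+2^{|S|}U^{\otimes n}=\sum_{R\subseteq S}\bigl(U^{\otimes n}+(-1)^{|R|}W_R\bigr)\in\mathcal K .
\end{equation}
Since $k\ge11\lambda n$ and $2e/11<1/2$,
\[
\tau:=\sum_{j>k}\binom nj(2\lambda)^j\le\sum_{j>k}\Bigl(\frac{2e\lambda n}{j}\Bigr)^j\le\sum_{j\ge1}2^{-j}=1 .
\]
Together with~\eqref{eq:absorb}, this yields
\[
(U+\lambda V)^{\otimes n}=(1-\tau)U^{\otimes n}+\sum_{0<|S|\le k}\lambda^{|S|}V_S+\sum_{|S|>k}\lambda^{|S|}\bigl(V_S+2^{|S|}U^{\otimes n}\bigr)\in\mathcal K .
\]

Next we bound the nonnegative rank on $\mathcal K$. The matrix $W$ is a positive multiple of $PU$. So a generator of $\mathcal K$ whose factors $V$ occupy the set $S$ has the form $LV_S$ with $L$ nonnegative. Collecting the generators with the same $S$, we get
\[
A_t^{\otimes n}=\sum_{|S|\le k}L_SV_S
\]
for some nonnegative matrices $L_S$. Each summand has nonnegative rank at most
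\[
\nr(V_S)\le4^{|S|}\,\nr\bigl(A_s^{\otimes(n-|S|)}\bigr)\le4^k\,\nr(A_s^{\otimes n}).
\]
Therefore $\nr(A_t^{\otimes n})\le2^{h(k/n)n}\,4^k\,\nr(A_s^{\otimes n})$. Taking $n$th roots and letting $n\to\infty$ completes the proof.
\end{proof}

\subsection{Continuity at the endpoint}

Near $t=1$ we use a robust form of the fooling set argument. Lower bounds on the nonnegative rank that survive perturbations and pass to Kronecker powers also come from common information~\cite{BJLP}; an elementary estimate is enough here.

\begin{proposition}
\label{prop:endpoint}
We have $\anr(A_t)\to4$ as $t\to1$ from below.
\end{proposition}

\begin{proof}
Clearly $\anr(A_t)\le4$. Put $\varepsilon=(1-t)/(1+t)$ and $\delta=4/\log(1/\varepsilon)$, with $t$ so close to $1$ that $\delta\le1/2$. After reordering rows and columns,
\[
\frac{A_t}{1+t}=
\begin{pmatrix}
1&1&\varepsilon&\varepsilon\\
\varepsilon&1&1&\varepsilon\\
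\varepsilon&\varepsilon&1&1\\
1&\varepsilon&\varepsilon&1
\end{pmatrix}.
\]
Let $M$ be the $n$th Kronecker power of this matrix. Its diagonal entries equal $1$. If $u,v\in[4]^n$ are at Hamming distance $\ell$, then $M_{u,v}M_{v,u}\le\varepsilon^\ell$.

Write $M$ as a sum of $r=\nr(M)\le4^n$ nonnegative matrices of rank one. Assign to each $u$ a summand whose $(u,u)$ entry is at least $1/r$. If $u$ and $v$ are assigned the same summand $C$, then
\[
\varepsilon^\ell\ge C_{u,v}C_{v,u}=C_{u,u}C_{v,v}\ge16^{-n},
\]
so $\ell\le\delta n$. The words assigned to one summand thus lie in a Hamming ball of radius $\delta n$, which has at most $2^{h(\delta)n}3^{\delta n}$ elements. It follows that $\anr(A_t)\ge4\cdot2^{-h(\delta)}3^{-\delta}$. This tends to $4$, because $\delta\to0$ as $t\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
For $0<s\le t\le1$, the matrix $A_s$ is a convex combination of $A_t$ and $PA_t$. Thus $A_s\res A_t$, and $\anr(A_t)$ is nondecreasing in $t$. Proposition~\ref{prop:continuity} then gives continuity on $(0,1)$, since $\lambda\to0$ when $t-s\to0$ within a compact subinterval. Proposition~\ref{prop:endpoint} gives $\anr(A_1)=4$ and continuity at $1$.

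For $0<t\le1/3$, the square $[-t,t]^2$ lies in the triangle with vertices $z_1=(-1,-1)$, $z_2=(1,-1)$ and $z_3=(0,1)$. Every row of $A_t$ is then a convex combination of the three nonnegative vectors $(1+\langle z_i,y\rangle)_y$. Hence $3=\rank(A_t)\le\anr(A_t)\le\nr(A_t)\le3$. By the intermediate value theorem, the image of $(0,1]$ is $[3,4]$.

Finally, Theorem~\ref{thm:duality} gives $\anr(A_t\oplus\id_m)=\anr(A_t)+m$, so every real number in $[3,\infty)$ is attained. The zero matrix, $\id_1$ and $\id_2$ attain $0$, $1$ and $2$. Proposition~\ref{prop:gaps} excludes all other values.
\end{proof}

Rescaling a nonzero matrix to have total sum one does not change $\anr$. The formula of Yu and Tan~\cite{YT} recalled in the introduction therefore gives the following.

\begin{corollary}
The values, in bits, of the exact R\'enyi common information of order zero of joint distributions on finite alphabets form the set $\{0,1\}\cup[\log3,\infty)$.
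\end{corollary}

\begin{remark}
For $0<t<1$, all entries of $A_t$ are positive. The two spectral points found in~\cite{CLT} are therefore constant on this part of the family: the rank is $3$ and the fractional cover number is $1$. The maximum over the whole spectrum nevertheless passes through every number in $[3,4)$.
\end{remark}

\appendix
\section{Proofs of the auxiliary lemmas}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:triangular}]
By induction it suffices to treat
\[
A=\begin{pmatrix}A_1&0\\ C&A_2\end{pmatrix}.
\]
Index the row blocks and the column blocks of $A^{\otimes n}$ by the set $S\subseteq[n]$ of positions at which the second block is used. The block in position $(S,S')$ is zero unless $S'\subseteq S$. Keeping only the sets of one size $k$ therefore leaves a block diagonal matrix. It has $\binom nk$ diagonal blocks, each a Kronecker product of $n-k$ copies of $A_1$ and $k$ copies of $A_2$. Hence
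\[
\phi(A)^n\ge\binom nk\phi(A_1)^{n-k}\phi(A_2)^k\qquad(0\le k\le n).
\]
Summing over $k$ gives $(n+1)\phi(A)^n\ge(\phi(A_1)+\phi(A_2))^n$. Now take $n$th roots and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realization}]
After regrouping its rows and columns, $\widehat A^{\otimes n}$ is an $N^n$-realization of $A^{\otimes n}$. An induced matching of size $m$ in $A^{\otimes n}$ selects a block diagonal submatrix of $\widehat A^{\otimes n}$ with $m$ invertible blocks of order $N^n$. Thus $mN^n\le\rank(\widehat A)^n$. By Theorem~\ref{thm:duality}, $\ns(A^{\otimes n})\le(\rank(\widehat A)/N)^n$ for every $n$.
\end{proof}

\end{document}
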